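# Ideal Adaptation to Neighboring Coefficients in Wavelet Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The NeighBlock estimator of Cai and Silverman shrinks each wavelet coefficient by a fixed function of its neighbors. It attains the minimax rate over Besov classes with $p\ge2$, and is within a logarithmic factor for $p<2$. We construct an estimator that learns how the neighbors should be used. Its benchmark is an oracle that chooses $L$ coefficients from the same and adjacent levels, applies an arbitrary function to them, and may revise both choices on $m$ intervals of each level. In the Gaussian sequence model with known noise level, over every Besov body with $\alpha>(1/p-1/2)_+$, the maximum regret of the estimator is of order
$$n^{-2\alpha/(1+2\alpha)}\big(m\,n^{-1/(1+2\alpha)}\big)^{1/\{1+(\alpha+1/2)L\}},$$
and no estimator achieves a smaller order. This holds uniformly in $L$, and in $m$ up to $n^{1/(1+2\alpha)}$ divided by a fixed power of $\log n$. The estimator is not told $L$, $m$ or the Besov body. It also attains the exact asymptotic minimax constant on all these bodies. The construction is theoretical, and we give no fast algorithm.

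**Keywords:** Adaptivity; Besov space; Block thresholding; Compound decision; Neighboring coefficients; Regret; Wavelet.

**AMS Subject Classification:** Primary 62G08, Secondary 62C12, 62C25, 62G20.

## 1 Introduction

Suppose that a function $f$ is to be recovered from
$$Y_i=f(t_i)+\sigma z_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$
where $\sigma$ is known and the errors are independent standard normal variables. The wavelet counterpart of (1) is the sequence model
$$y_{jk}=\theta_{jk}+\varepsilon z_{jk},\qquad j\ge0,\quad 1\le k\le2^j,\quad \varepsilon=\sigma n^{-1/2}.\tag{2}$$

Block thresholding (Hall, Kerkyacharian and Picard [13], Cai [2]) decides the fate of several coefficients together. Cai and Silverman [3] let the decision depend also on coefficients outside the block. Their NeighBlock estimator, with overlapping windows of length about $\log n$, has risk $O(n^{-2\alpha/(1+2\alpha)})$ over Besov classes with $p\ge2$. For $1\le p<2$ and $\alpha\ge1/p$ their bound has the extra factor $(\log n)^{(2-p)/\{p(1+2\alpha)\}}$.

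Later methods remove this factor, among them those of Johnstone and Silverman [16] and Cai and Zhou [4]. The strongest result of this kind, and the closest to ours, is due to Zhang [23]. His estimator attains the exact minimax constant on all Besov bodies. More strongly, it matches the best *separable* rule $\delta_j(y_{jk})$ uniformly over each body, up to a negligible fraction of the minimax risk. That benchmark makes no use of neighbors. The oracle in [4] does use blocks, but only through James–Stein shrinkage.

Competition with arbitrary functions of neighboring observations goes back to the extended compound decision problem of Gilliland and Hannan [12]. For finite alphabets, Weissman et al. [22] treated sliding windows, Ordentlich, Viswanathan and Weinberger [18] an unknown window length, and Moon and Weissman [17] rules that switch along the sequence. Sivaramakrishnan and Weissman [21] obtained asymptotic optimality for bounded real signals. Regret bounds for independent Gaussian vectors of fixed dimension are given by Saha and Guntuboyina [19] and Ghosh et al. [11]. These results do not give the regret over a Besov body.

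In this paper we determine the order of that regret. The oracle may use overlapping windows, distant lags, parents and children, and it may change its rule with location. One estimator attains the optimal order for all window sizes and a wide range of numbers of changes. Exact minimaxity follows as a consequence. The result also shows that, for a fixed number of changes, all the information in $L$ neighbors can be extracted if and only if $L=o(\log n)$.

Section 2 defines the oracle and the estimator, which we call NeighMix. Its optimality is established in Section 3. Section 4 exhibits signals on which it improves on the earlier wavelet estimators by a power of $n$. The proofs are collected in Section 5.

## 2 The estimation method

### 2.1 Notation and conventions

Except in Section 3.3 and the proof of its theorem, we work in model (2), with risk $R(\hat\theta,\theta)=E\|\hat\theta-\theta\|_2^2$. Write $\theta_j$ for the vector of coefficients at level $j$. Put $\beta=\alpha+1/2$ and $s=\beta-1/p$. The Besov body is
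$$\Theta=\Big\{\theta:\ \sum_{j\ge0}\big(2^{js}\|\theta_j\|_p\big)^q\le M^q\Big\},$$
with the usual change for $q=\infty$. We assume throughout that
$$0<p,q\le\infty,\qquad \alpha>(1/p-1/2)_+,\qquad 0<M<\infty.\tag{3}$$
Let $N_*=(M/\varepsilon)^{1/\beta}$. The minimax risk over $\Theta$ is of order $\varepsilon^2N_*\asymp n^{-2\alpha/(1+2\alpha)}$; see [9] and [23, (3.10)].

Constants $c,C$ may change from line to line. They never depend on $n$, $j$, $L$ or $m$.

### 2.2 Neighbor rules and the ideal risk

Fix a level $j$ and let $N=2^j$. A *stencil of size $L$* is a list of $L$ distinct pairs $(i,a)$, beginning with $(0,0)$. Here $i\in\{-1,0,1\}$, $j+i\ge0$, and $a$ is an integer modulo $2^{j+i}$. The stencil gives position $k$ the list $W(k)$ of indices
$$\big(j+i,\ \lceil2^ik\rceil+a\big),$$
positions being read cyclically. Thus $W(k)$ begins with $(j,k)$.

An *$(L,m)$-scheme* $W$ is formed as follows. Cut $\{1,\dots,N\}$ into at most $m$ intervals. Divide each interval into residue classes modulo a period of at most $L$, and call these classes *groups*. Give each group a stencil of size $L$. We require that no index occur in more than $2L$ of the lists $W(k)$.

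A *rule* on $W$ assigns a Borel function $\delta:\mathbb R^L\to\mathbb R$ to each group, and estimates $\theta_{jk}$ by $\delta(y_{W(k)})$. Let $R_W(\theta)$ be the smallest risk at level $j$ among all such rules. The *ideal risk* is
$$R_{L,m}(\theta)=\sum_{j\ge0}\ \min\{R_W(\theta):\ W\text{ an }(L',m)\text{-scheme at level }j,\ L'\le L\}.$$

The overlap requirement holds whenever one stencil serves the whole level. It also holds whenever each $W(k)$ lies in level $j$ within distance $L-1$ of $k$. The class therefore covers block rules, the NeighBlock and NeighCoeff rules of [3], and parent–child rules such as that of Şendur and Selesnick [20]. Zhang's benchmark is $R_{1,1}$.

### 2.3 The NeighMix procedure

We describe the procedure for $\varepsilon=1$. In general it is applied to $y/\varepsilon$ and the result is multiplied by $\varepsilon$.

For integers $L,\ell\ge1$ put
$$K=1+\ell/L,\qquad \eta=2^{-\ell},\qquad \Lambda=C_1\ell^2,$$
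where $C_1$ is an absolute constant fixed in Lemma 1. For $T\ge K$ and $x\in\mathbb R^L$ let
$$\Gamma_T(x)=\frac1L\sum_{i=1}^L\log(1+|x_i|/T).$$
Write $\partial$ for differentiation in $x_1$. Let $\mathcal G=\mathcal G(L,\ell,T)$ be the convex set of Borel functions $g$ that vanish where $\Gamma_T>4$, have $\ell+1$ continuous derivatives in $x_1$, and satisfy
$$|\partial^ig|\le\Lambda^{i+1},\qquad 0\le i\le\ell+1.$$
Lemma 2 supplies a finite subset $\mathcal N\subset\mathcal G$ that contains a nearly best member of $\mathcal G$ for every signal. At each level $j\le J=[(\log n)^2]$ we proceed as follows.

1. List all *designs* $d=(W,L,m,\ell,T)$. Here $W$ is an $(L,m)$-scheme, $L,\ell\le j+1$, $m\le N$, and $T$ is a power of two with $K\le T\le2N$.

2. For each design, assign a member of $\mathcal N$ to each group, and let $g_k$ be its value at $y_{W(k)}$. Denote the set of resulting maps $g=(g_1,\dots,g_N)$ by $\mathcal C_d$. Choose $\hat g_d\in\mathcal C_d$ to minimize Stein's unbiased estimate of the risk of $y_j+g$,
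$$U(g)=N+\|g\|_2^2+2\sum_k\partial g_k.$$

3. For an absolute constant $C_2$ fixed in Lemma 4, define
$$b_d=\Lambda^2N\eta,\qquad \pi_d=b_d+L^2\Lambda^2\log(2|\mathcal C_d|),\qquad \mathrm{pen}_d=C_2\{\pi_d+m(j+1)^9\}.$$
For a probability vector $\lambda$ on the designs put $g_\lambda=\sum_d\lambda_d\hat g_d$. Choose $\hat\lambda$ to minimize
$$Q(\lambda)=\tfrac12U(g_\lambda)+\sum_d\lambda_d\{\tfrac12U(\hat g_d)+\mathrm{pen}_d\}.$$

4. Set $\hat\theta^*_j=y_j+g_{\hat\lambda}$.

Levels above $J$ are estimated by zero. Derivatives are always computed with the selected functions and weights held fixed.

**Remark 1:** Step 3 is the $Q$-aggregation of Dai, Rigollet and Zhang [5], in the form based on unbiased risk estimates used by Bellec [1]. Fast rates for minimizing Stein's estimate over empirical Bayes rules appear in [11]. Here we need bounds for dependent windows of growing size, with no logarithmic loss.

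**Remark 2:** The procedure uses the data, $n$ and $\sigma$ only. It involves an exhaustive search and is not a practical replacement for NeighBlock. We do not study its pointwise risk.

## 3 Optimality of the NeighMix procedure

### 3.1 Ideal adaptation

For $L\ge1$ and $1\le m\le N_*$, define
$$N_{L,m}=N_*\,(m/N_*)^{1/(1+\beta L)}.$$

**Theorem 1** *Assume (3). For all sufficiently large $n$, simultaneously for all integers $L\ge1$ and $1\le m\le N_*$,*
$$\sup_{\theta\in\Theta}\{R(\hat\theta^*,\theta)-R_{L,m}(\theta)\}\le C\varepsilon^2\{N_{L,m}+m(\log n)^{20}\}.\tag{4}$$

The first term cannot be reduced, even if $L$, $m$ and $\Theta$ are known.

**Theorem 2** *Assume (3). For all sufficiently large $n$, and all integers $L\ge1$ and $1\le m\le N_*$,*
$$\inf_{\hat\theta}\sup_{\theta\in\Theta}\{R(\hat\theta,\theta)-R_{L,m}(\theta)\}\ge c\,\varepsilon^2N_{L,m}.$$

Since $\beta>1/2$, we have $N_{L,m}\ge m(N_*/m)^{1/3}$. The second term in (4) is therefore absorbed when $m\le N_*/(\log n)^{60}$, which gives the following.

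**Corollary 1** *Assume (3). Uniformly in $L\ge1$ and $1\le m\le N_*/(\log n)^{60}$, the minimax regret is of exact order $\varepsilon^2N_{L,m}$, and NeighMix attains this order. In this range the minimax regret is of smaller order than the minimax risk if and only if*
$$L=o\{\log(N_*/m)\}.$$

For $m=1$ the regret is of order
$$n^{-2(\alpha+1/L)/\{1+2(\alpha+1/L)\}},$$
which is the usual rate with $\alpha$ replaced by $\alpha+1/L$. Thus NeighBlock's window length, $\log n$, is exactly the order at which the best neighbor rule can no longer be learned.

### 3.2 Exact minimaxity

**Theorem 3** *Under (3), as $n\to\infty$,*
$$\sup_{\theta\in\Theta}R(\hat\theta^*,\theta)=(1+o(1))\inf_{\hat\theta}\sup_{\theta\in\Theta}R(\hat\theta,\theta).$$

Compared with the sequence space theorem that underlies Theorems 1 and 2 of [3], this removes the logarithm, widens the range of parameters and gives the best constant. The property itself was first achieved by Zhang [23]. Theorem 1 shows that it is compatible with optimal adaptation to the much stronger benchmarks $R_{L,m}$.

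### 3.3 Sampled data

In model (1), let $n$ be a power of two. Use a periodized, compactly supported orthonormal wavelet basis with $r$ vanishing moments and $r$ continuous derivatives. Apply NeighMix to the discrete wavelet transform of $n^{-1/2}Y$, keep the scaling coefficient, and transform back to obtain $\hat f^*$. Both the procedure and the oracle now use only the levels $j<\log_2n$. Let $\theta^{(n)}$ be the detail coefficients of the vector $n^{-1/2}(f(t_i))_i$.

**Theorem 4** *Assume (3), $p\ge1$ and $1/p<\alpha<r$. For large $n$, every $f$ whose wavelet coefficients lie in $\Theta$, and all $L\ge1$ and $1\le m\le N_*$,*
$$\frac1n\sum_{i=1}^nE\{\hat f^*(t_i)-f(t_i)\}^2\le R_{L,m}(\theta^{(n)})+C\varepsilon^2\{N_{L,m}+m(\log n)^{20}\}.$$
*In particular the left side is at most $Cn^{-2\alpha/(1+2\alpha)}$.*

## 4 Comparison with other estimators

NeighCoeff is a rule with $L=3$ and $m=1$. By Theorem 1, the risk of NeighMix at any $\theta\in\Theta$ exceeds that of NeighCoeff by at most $Cn^{-(6\alpha+2)/(6\alpha+5)}$. With NeighBlock itself we claim no such comparison at every $\theta$.

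The gain over existing methods can be large. NeighBlock, NeighCoeff and the estimators of [4, 8, 16] are equivariant under sign changes of individual coefficients. The estimator of [23] is equivariant under permutations within a level.

**Proposition 1** *Under (3), for large $n$ there is a $\theta\in\Theta$ such that*
$$R(\hat\theta^*,\theta)\le Cn^{-(2\alpha+1)/(2\alpha+2)},$$
*while every estimator with either equivariance property has risk at least $cn^{-2\alpha/(1+2\alpha)}$ at $\theta$.*

## 5 Proofs

We take $\varepsilon=1$ in Sections 5.1–5.3, so that the radius of $\Theta$ is $N_*^\beta$. The constants in Sections 5.1 and 5.2 are absolute.

### 5.1 Approximation of Bayes rules

Let $G$ be a finitely supported distribution on $\mathbb R^L$. Let $X=\mu+Z$, where $\mu\sim G$ and $Z\sim N(0,I_L)$ are independent, and let $f_G$ be the density of $X$. Write $B(G)$ for the Bayes risk of estimating $\mu_1$. If $g$ and $\partial g$ are bounded, Stein's identity gives
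$$\rho_G(g):=E\{X_1+g(X)-\mu_1\}^2=1+\int(g^2+2\partial g)f_G.\tag{5}$$

The function $\Gamma_T$ is even and subadditive, and $\Gamma_T(x)\le\|x\|_1/(LT)$. Since $LT\ge L+\ell$ and $Ee^{|Z_1|}\le2\sqrt e$,
$$P\{\Gamma_T(Z)>2\}\le(2\sqrt e)^Le^{-2(L+\ell)}\le\eta.\tag{6}$$

**Lemma 1** *If $C_1$ is large enough, then for every $G$,*
$$\inf_{g\in\mathcal G}\rho_G(g)\le B(G)+C\Lambda^2\{\eta+G(\Gamma_T>1)\}.$$

*Proof.* The Bayes rule is $x_1+g_*(x)$, where $g_*=\partial f_G/f_G=-E(Z_1\mid X=x)$. In particular $Eg_*(X)^4\le3$.

Let $\tilde f$ be the density of $X$ when $Z_1$ is replaced by a variable with the Cauchy density $\omega(u)=1/\{\pi(1+u^2)\}$. Then $\tilde g=\partial\tilde f/\tilde f$ is bounded by 1. Put
$$F=f_G+\eta^2\tilde f,\qquad g_0=\partial F/F,\qquad w=\eta^2\tilde f/F.$$
We have $g_0-g_*=w(\tilde g-g_*)$, $0\le w\le1$ and $Ew(X)\le\eta^2$. By the Cauchy–Schwarz inequality,
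$$\rho_G(g_0)-B(G)=E(g_0-g_*)^2\le C\eta.\tag{7}$$

To bound the derivatives of $g_0$, let $\varphi$ be the standard normal density and $\tilde\varphi=\varphi+\eta^2\omega$. We claim that, for a small absolute $c$, all real $u$ and all complex $|\zeta|\le c/\ell$,
$$|\tilde\varphi(u+\zeta)-\tilde\varphi(u)|\le\tilde\varphi(u)/2.\tag{8}$$
For small $c$ we have $|\omega(u+\zeta)/\omega(u)-1|\le1/4$. If $|u|>C_0\ell$ with $C_0$ large, then
$$|\varphi(u+\zeta)|+\varphi(u)\le\varphi(u)(e^{|u|+1/2}+1)\le\eta^2\omega(u)/4.$$
If $|u|\le C_0\ell$, then $\varphi(u+\zeta)/\varphi(u)=e^{-u\zeta-\zeta^2/2}$ is within $1/2$ of 1 once $c$ is small. This proves (8).

As a function of $x_1$, $F$ is a positive combination of translates of $\tilde\varphi$. Hence $\log\{F(x+\zeta e_1)/F(x)\}$ is analytic and bounded by 1 on $|\zeta|\le c/\ell$. Cauchy's estimate gives
$$|\partial^ig_0|\le(i+1)!\,(\ell/c)^{i+1}\le(3\ell^2/c)^{i+1},\qquad i\le\ell+1.$$

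Form $\chi$ by convolving the indicator of $\{\Gamma_T\le7/2\}$, in the first coordinate, $\ell+2$ times with the uniform density on $[-1/(\ell+2),1/(\ell+2)]$. A shift of $x_1$ by at most 1 changes $\Gamma_T$ by at most $1/2$. So $\chi=1$ where $\Gamma_T\le3$, and $\chi=0$ where $\Gamma_T>4$. Also $\chi$ has $\ell+1$ continuous derivatives in $x_1$, with $|\partial^i\chi|\le(\ell+2)^i$. By Leibniz's rule, $\chi g_0\in\mathcal G$ if $C_1=3+3/c$.

The integrands in (5) for $g_0$ and $\chi g_0$ agree where $\Gamma_T\le3$. Using (6),
$$\rho_G(\chi g_0)-\rho_G(g_0)\le6\Lambda^2P\{\Gamma_T(X)>3\}\le6\Lambda^2\{G(\Gamma_T>1)+\eta\}.$$
Together with (7) this proves the lemma. ∎

The next lemma uses polynomial approximation of normal mixtures, in the spirit of Ghosal and van der Vaart [10]. The dependence on $L$ is what matters here.

**Lemma 2** *There is a finite set $\mathcal N\subset\mathcal G$ with $\log|\mathcal N|\le\ell(CKT)^L$ such that, for every $G$,*
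$$\min_{g\in\mathcal N}\rho_G(g)\le\inf_{g\in\mathcal G}\rho_G(g)+19\Lambda^2\eta.$$

*Proof.* Let $\Omega=\{\Gamma_T\le4\}$, and let $\varphi_L$ be the $N(0,I_L)$ density. If $\Gamma_T(\mu)>6$, then $\varphi_L(\cdot-\mu)$ has norm at most $\eta$ in $L^1(\Omega)$, by (6).

Otherwise write $\mu=v+u$ with $v\in\mathbb Z^L$ and $\|u\|_\infty\le1/2$. Then $\Gamma_T(v)\le7$, and the number of such $v$ is at most
$$e^{14L}\sum_{v\in\mathbb Z^L}\prod_i(1+|v_i|/T)^{-2}\le e^{14L}(1+2T)^L.$$
Expand $\varphi_L(x-v-u)/\varphi_L(x-v)$ in Hermite polynomials of $x-v$, and truncate at total degree $L+\ell$. Under $N(v,I_L)$ the remainder has second moment
$$\sum_{i>L+\ell}\frac{\|u\|_2^{2i}}{i!}\le4^{-(L+\ell)}e^L\le\eta^2.$$
So $\varphi_L(\cdot-\mu)$ is within $\eta$ in $L^1$ of $\varphi_L(\cdot-v)$ times a polynomial of degree at most $L+\ell$. These polynomials form a space of dimension $\binom{2L+\ell}{L}\le(2eK)^L$.

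It follows that every $f_G$ is within $\eta$, in $L^1(\Omega)$, of one fixed subspace of dimension $d_0\le(CKT)^L$. By comparison of volumes in that subspace, a family of densities $f_G$ at mutual distances greater than $3\eta$ has at most $(1+4/\eta)^{d_0}$ members.

Take a maximal such family. For each member, put into $\mathcal N$ a function that minimizes the corresponding $\rho_G$ over $\mathcal G$ to within $\eta$. The function $g^2+2\partial g$ in (5) vanishes outside $\Omega$ and is bounded by $3\Lambda^2$. For an arbitrary $G$ the excess is therefore at most $\eta+2\cdot3\Lambda^2\cdot3\eta$. ∎

### 5.2 An oracle inequality at one level

Fix a level $j$, and write $z_k=z_{jk}$ and $\|\cdot\|=\|\cdot\|_2$. Put
$$D(h)=\sum_k(z_kh_k-\partial h_k),\qquad \rho(g)=E\|z+g\|^2.$$
For fixed candidates, $ED(g-g')=0$ and $EU(g)=\rho(g)$. The identity
$$\|z+g\|^2-\|z+g'\|^2=U(g)-U(g')+2D(g-g')\tag{9}$$
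is algebraic, so it also holds for selected candidates and their mixtures.

**Lemma 3** *Let $g\in\mathcal C_d$, $g'\in\mathcal C_e$ and $h=g-g'$. Let $\bar L$ and $\bar\Lambda$ be the larger of the two values of $L$ and of $\Lambda$. For $|a_1|,|a_2|,|a_3|\le4$ put*
$$S=a_1D(h)+a_2\|h\|^2+a_3\{U(g)-U(g')\}.$$
*Then, for $0<t\le c/(\bar L\bar\Lambda)^2$,*
$$E\exp\big[t\{S-ES-\tfrac16E\|h\|^2-C(b_d+b_e)\}\big]\le1.$$

*Proof.* Condition on all noise variables except $z_k$. Let $(\gamma_i)$ be the coefficients of $g_k$ in the orthonormal Hermite basis in $z_k$. For the parameters of design $d$,
$$\sum_ii(i-1)\cdots(i-\ell)\gamma_i^2=E(\partial^{\ell+1}g_k)^2\le\Lambda^{2\ell+4}.$$
If $i>4\Lambda^2$, then $i-\ell\ge2\Lambda^2$. Hence $\sum_{i>4\Lambda^2}i\gamma_i^2\le\Lambda^4\eta$. The same argument applies to $g'_k$. Splitting the Hermite series of $h_k$ at $4\bar\Lambda^2$, and removing the conditioning, we get
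$$E(\partial h_k)^2\le4\bar\Lambda^2Eh_k^2+2\bar\Lambda^2(b_d+b_e)/N.\tag{10}$$

We can write $S=\sum_k\xi_k$, where $\xi_k$ depends only on the observations in the two lists of position $k$, and
$$|\xi_k|\le C\{(\bar\Lambda+|z_k|)|h_k|+|\partial h_k|\}\le C\bar\Lambda^2(1+|z_k|).$$
Let $u=c/\bar\Lambda^2$. Separating the events $|z_k|\le\bar\Lambda$ and $|z_k|>\bar\Lambda$ gives
$$E\big(\xi_k^2e^{u|\xi_k|}\big)\le C\{\bar\Lambda^2Eh_k^2+E(\partial h_k)^2+\bar\Lambda^4e^{-\bar\Lambda}\}.$$
Now use (10), the inequality $\Lambda\ge\ell$, and $e^x\le1+x+x^2e^{|x|}$. For small $c$ we obtain
$$\log Ee^{u\xi_k}\le u\{E\xi_k+\tfrac16Eh_k^2+C(b_d+b_e)/N\}.$$

By the overlap requirement, the two lists of a given position meet those of fewer than $8\bar L^2$ other positions. The $\xi_k$ can thus be divided into $8\bar L^2$ classes, each consisting of independent variables. Hölder's inequality across the classes, as in Janson [14], gives the assertion for $t=u/(8\bar L^2)$. Jensen's inequality gives it for smaller $t$. ∎

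Let $\kappa(W,T)$ be the number of positions $k$ with $\Gamma_T(\theta_{W(k)})>1$.

**Lemma 4** *If $C_2$ is large enough, then for every $\theta$ and every design $(W,L,m,\ell,T)$ at a level $j\le J$,*
$$E\|\hat\theta^*_j-\theta_j\|^2\le R_W(\theta)+C\ell^4\{N2^{-\ell}+\kappa(W,T)+m(C_3K^2T)^L\}+Cm(j+1)^9.\tag{11}$$

*Proof.* For each design $d$, let $g_d^\circ$ minimize $\rho$ over $\mathcal C_d$. This choice is not random.

The risk contributed by a group is its size times $\rho_G$, where $G$ is the empirical distribution of the vectors $\theta_{W(k)}$ in the group. Similarly, $R_W$ is the sum of the group sizes times $B(G)$. By Lemma 2, $\rho(g_d^\circ)$ is within $19b_d$ of the infimum over all assignments of members of $\mathcal G$ to the groups. Lemma 1 then gives
$$\rho(g_d^\circ)\le R_W+C\Lambda^2\{N\eta+\kappa(W,T)\}.\tag{12}$$
The set of these assignments is convex and $\rho$ is quadratic. Comparison with the midpoint of $g$ and $g_d^\circ$ shows that
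$$E\|g-g_d^\circ\|^2\le2\{\rho(g)-\rho(g_d^\circ)\}+76b_d,\qquad g\in\mathcal C_d.\tag{13}$$

*Selection within a design.* Define
$$X_d=\max_{g\in\mathcal C_d}\big[2|D(g-g_d^\circ)|+\|g-g_d^\circ\|^2-4\{U(g)-U(g_d^\circ)\}\big].$$
This is a maximum of $2|\mathcal C_d|$ variables $S$ of the form in Lemma 3. By (13), each satisfies $ES+\frac16E\|g-g_d^\circ\|^2\le Cb_d$. Sum the exponential bounds with $t=c/(L\Lambda)^2$, and then decrease $t$ by Jensen's inequality. With $t_0=c(j+1)^{-6}$ this gives
$$E\exp\{t_0(X_d-C\pi_d)\}\le1.\tag{14}$$
Since $U(\hat g_d)\le U(g_d^\circ)$, we also have
$$2|D(\hat g_d-g_d^\circ)|+\|\hat g_d-g_d^\circ\|^2\le X_d.\tag{15}$$

*Aggregation of designs.* Let $e$ be the design in the statement. The function $Q(\lambda)$ is $\frac12\|g_\lambda\|^2$ plus an affine function of $\lambda$. Comparing its minimum with its value at the vertex $e$ gives
$$Q(\hat\lambda)+\tfrac12\|g_{\hat\lambda}-\hat g_e\|^2\le U(\hat g_e)+\mathrm{pen}_e\le U(g_e^\circ)+\mathrm{pen}_e.$$
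The left side equals
$$U(g_{\hat\lambda})+\sum_d\hat\lambda_d\{\tfrac12\|\hat g_d-\hat g_e\|^2+\mathrm{pen}_d\}.$$
By (9), therefore,
$$\|z+g_{\hat\lambda}\|^2\le\|z+g_e^\circ\|^2+\mathrm{pen}_e+\max_d\{2D(\hat g_d-g_e^\circ)-\tfrac12\|\hat g_d-\hat g_e\|^2-\mathrm{pen}_d\}.$$
Put $V_d=2D(g_d^\circ-g_e^\circ)-\frac16\|g_d^\circ-g_e^\circ\|^2$. Using (15) and
$$\|g_d^\circ-g_e^\circ\|^2\le3\{\|\hat g_d-\hat g_e\|^2+\|\hat g_d-g_d^\circ\|^2+\|\hat g_e-g_e^\circ\|^2\},$$
we find that
$$\|z+g_{\hat\lambda}\|^2\le\|z+g_e^\circ\|^2+\mathrm{pen}_e+X_e+\max_d(X_d+V_d-\mathrm{pen}_d).\tag{16}$$

Lemma 3 gives $E\exp[t_0\{V_d-C(b_d+b_e)\}]\le1$. With (14) and the Cauchy–Schwarz inequality, this yields
$$E\exp\{\tfrac12t_0(X_d+V_d-C\pi_d-Cb_e)\}\le1.$$
There are at most $\{NL(4N)^{L^2}\}^m$ schemes with given $L$ and $m$. So there are at most $\exp\{Cm(j+1)^3\}$ designs with given $m$. Writing $m_d$ for the value of $m$ in design $d$, we have for large $C_2$
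$$\sum_d\exp\{-\tfrac12t_0C_2m_d(j+1)^9\}\le1.$$
The maximum in (16) consequently has expectation at most $Cb_e$. Also $EX_e\le C\pi_e$ by (14). Hence
$$E\|\hat\theta^*_j-\theta_j\|^2\le\rho(g_e^\circ)+C\,\mathrm{pen}_e.$$

Finally, there are at most $mL$ groups, and $\ell\le KL$. Lemma 2 therefore gives $L^2\log(2|\mathcal C_e|)\le m(C_3K^2T)^L$. Inequality (11) now follows from (12). ∎

### 5.3 Proof of the main results

**Proof of Theorem 1.** By Hölder's inequality we may replace $p$ by $\min(p,2)$ and $q$ by $\infty$. Thus $p\le2$, $s>0$ and $\beta p=1+sp$. At level $j$, with $N=2^j$,
$$\sum_{|j'-j|\le1}\|\theta_{j'}\|_p^p\le CN_*(N_*/N)^{sp}.\tag{17}$$
Since $\log(1+v)\le1/2+C_pv^p$, every list counted by $\kappa(W,T)$ has $\|\theta_{W(k)}\|_p^p\ge cLT^p$. The overlap requirement and (17) then give
$$\kappa(W,T)\le CT^{-p}N_*(N_*/N)^{sp}.\tag{18}$$

We also use the standard fact that soft thresholding at $\tau$ estimates a normal mean $\mu$ with risk at most $e^{-\tau^2/2}+\min(\mu^2,1+\tau^2)$; see [6, 15]. Take $\tau=0$ for $N\le N_*$ and $\tau^2=4\log(N/N_*)$ for $N>N_*$. Since $\min(\mu^2,1)\le|\mu|^p$, summation with (17) gives
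$$\sup_\Theta R_{1,1}(\theta)\le CN_*.\tag{19}$$

Write
$$\nu=N_*/m,\qquad N_0=N_{L,m},\qquad A=(N_0/m)^{1/L},\qquad N_1=N_*\nu^{1/(sp)}.$$
Then $A\ge1$, $N_*^\beta=N_0^\beta A$ and $m\nu^{1/3}\le N_0\le N_*$. Suppose first that $L\le c_0\log\nu$, where $c_0\le1/3$ is chosen below.

The levels above $J$ contribute at most $N_*^{2\beta}\sum_{j>J}2^{-2js}=o(1)$. We divide the others into three ranges.

*The case $N\le N_0$.* Apply (11) with $L=m=\ell=1$ and $T=2$. Since $R_W\le N$, the risk at this level is at most $CN+C(j+1)^9$.

*The case $N>N_1$.* The right side of (17) is now at most $Cm$. Apply (11) to the $(1,1)$-scheme, with $\ell=j+1$ and $T$ the least power of two not below $j+2$. Soft thresholding at $\sqrt{2\log N}$ shows that $R_W\le Cm(j+1)$, and (18) gives $\kappa(W,T)\le Cm$. The risk at this level is at most $Cm(j+1)^9$.

*The case $N_0<N\le N_1$.* Let $W$ be the oracle's scheme, of size $L'\le L$. Put
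$$i=\lceil\log_2(N/N_0)\rceil,\qquad \ell=\min(2i,j+1),\qquad K=1+\ell/L',\qquad T_0=aA2^{-is/2}.$$
Here $a\in(0,1]$ is a constant such that $2C_3(1+2i)^2a\le2^{is/4}$ for all $i\ge1$. Let $T$ be the least power of two not below $\max(K,T_0)$. This is a permitted design, because $m\le N$, $T_0\le N$ and $L\le\frac13\log\nu\le j$.

By the choice of $\ell$, and by (18) together with $N_*^{1+sp}=N_0^{1+sp}A^p$,
$$N2^{-\ell}\le N_02^{-i}+1,\qquad \kappa(W,T)\le CN_02^{-isp/2}.$$
The choice of $a$ gives
$$m(C_3K^2T)^{L'}\le m(A2^{-is/4})^{L'}+m(2C_3K^3)^{L'}\le m+N_02^{-is/4}+m(2C_3K^3)^{L'}.$$
For every $\gamma>0$ we have $(2C_3K^3)^{L'}\le C_\gamma^L2^{\gamma\ell}$. In the present range $2^\ell\le4\nu^{2+2/(sp)}$. Choosing first $\gamma$ and then $c_0$ small enough, we obtain $(2C_3K^3)^{L'}\le C\nu^{1/6}$.

Thus (11) bounds the risk at this level by
$$R_W+Ci^4\{N_02^{-ci}+m\nu^{1/6}\}+Cm(j+1)^9.$$
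Since $i\le C(1+\log\nu)$, the middle terms sum to at most
$$CN_0+Cm\nu^{1/6}(1+\log\nu)^5\le CN_0.$$

Add the three ranges and use $\sum_{j\le J}(j+1)^9\le C(\log n)^{20}$. This proves (4) for $L\le c_0\log\nu$.

For large $n$ the case just proved includes $L=m=1$. By (19), it follows that $\sup_\Theta R(\hat\theta^*,\theta)\le CN_*$. If $L>c_0\log\nu$, then $N_0\ge N_*e^{-1/(\beta c_0)}$, so (4) holds in that case too. ∎

**Proof of Theorem 2.** The idea is Shannon's random coding argument. The oracle identifies the position from the noisy window, whereas an estimator must contend with independent coefficients.

Keep $N_0$ and $A$ as above. Let $u\ge1$ be a large absolute constant, and put $A_0=5u^9$ and $\bar A=\lceil2A_0A\rceil$. Let $N=2^j$ be the largest power of two not exceeding $(4A_0)^{-1/\beta}N_0$. Since $N_0\ge N_{1,1}\to\infty$, we have $j\ge1$ and $N\ge cN_0$ for large $n$.

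Draw the $\theta_{jk}$ independently and uniformly from $[-\bar A,\bar A]$, and set all other levels to zero. Then $\theta\in\Theta$, because $N^\beta\bar A\le N_0^\beta A=N_*^\beta$. Revealing the integer parts of the coefficients shows that every estimator has average risk at least $c_1N$. Here $c_1>0$ is the Bayes risk for one normal mean under the uniform prior on $[0,1]$.

Let $L'=\min(L,j)$. Cut the level into at most $m$ intervals of length at most $H=\lceil N/m\rceil$. Since $H\le\min(N,2A^L)$, we have $H^{1/L'}\le2A$. Use the windows $W(k)=(k,\dots,k+L'-1)$ within level $j$.

On each interval the oracle uses the following rule. Given $x\in\mathbb R^{L'}$, it finds the position $k'$ in the interval for which $\theta_{W(k')}$ is nearest to $x$. It then projects $\theta_{jk'}$ onto $[x_1-u,x_1+u]$. The error at position $k$ is always at most $|z_k|+u$. It is zero unless one of the following occurs:

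- $|z_k|>u$;
- $\|z_{W(k)}\|>u\sqrt{L'}$;
- $\|\theta_{W(k')}-\theta_{W(k)}\|\le2u\sqrt{L'}$ for some $k'\ne k$ in the interval.

Each of the first two events has probability at most $105u^{-8}$, by Markov's and Jensen's inequalities.

For the third, interchange $k$ and $k'$ if necessary so that $k'\equiv k+v$ modulo $N$, with $1\le v\le N/2$. As $L'\le N/2$, each successive difference $\theta_{j,k+v+i}-\theta_{j,k+i}$, $0\le i<L'$, contains a coefficient absent from the earlier differences. The vector of differences therefore has density at most $(2\bar A)^{-L'}$. A ball of radius $2u\sqrt{L'}$ has volume at most $(2u\sqrt{2\pi e})^{L'}$. So the third event has probability at most
$$H(5u/\bar A)^{L'}\le(5u/A_0)^{L'}\le u^{-8}.$$

By the Cauchy–Schwarz inequality, the oracle's average risk per coefficient is at most $Cu^{-2}$. Choose $u$ to make this at most $c_1/2$. The oracle has zero risk at the other levels. Every estimator then has average regret at least $c_1N/2$. ∎

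**Proof of Theorem 3.** Zhang [23, (3.11) and Theorem 7.3], extending Donoho and Johnstone [9], proves that under (3) the maximum of the separable ideal risk over a Besov body is $1+o(1)$ times the minimax risk. His bodies include one scaling coefficient, which changes the minimax risk by at most $\varepsilon^2$. Theorem 1 with $L=m=1$ completes the proof, since $N_{1,1}+(\log n)^{20}=o(N_*)$. ∎

**Proof of Proposition 1.** Let $j$ be the largest integer with $2^j\le N_*$. Put $\theta_{jk}=(-1)^k$, and let all other levels vanish. Then $\theta\in\Theta$. A scheme of period two with constant rules shows that $R_{2,1}(\theta)=0$. The upper bound follows from Theorem 1.

Now multiply the pairs $(\theta_{j,2i-1},\theta_{j,2i})$ by independent random signs. Every resulting vector can be obtained from $\theta$ by sign changes, and also by a permutation within level $j$. An equivariant estimator has the same risk at all these vectors. That risk is at least the Bayes risk of $2^{j-1}$ independent two-point problems, which is at least $cN_*$. ∎

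### 5.4 Passage to sampled data

**Proof of Theorem 4.** The transformed data follow (2) on the levels $j<J_0=\log_2n$, with mean $\theta^{(n)}$. The scaling coefficient costs $\varepsilon^2$. The proofs of Theorem 1 and (19) are unchanged when only these levels are used. It is therefore enough to show that
$$2^{js}\|\theta_j^{(n)}\|_p\le CM.\tag{20}$$
Bounds of this type are standard (compare [7]), and we include a proof.

The row of the discrete transform indexed by $(j,k)$ has entries $\langle\psi_{jk},\phi_{J_0i}\rangle$. They are bounded by $C2^{(j-J_0)/2}$ and vanish unless $t_i$ is within $C2^{-j}$ of $k2^{-j}$ on the circle. Before periodization, the row annihilates polynomial sequences of degree less than $r$.

Since $\alpha>1/p$, the wavelet series of $f$ converges uniformly. Hence $\theta_j^{(n)}=\sum_{j'}P_{jj'}\theta_{j'}$, where the columns of $P_{jj'}$ are the level $j$ transforms of the sampled functions $n^{-1/2}\psi_{j'k'}$. Up to constants, these matrices satisfy the following bounds. The first line uses Taylor's formula, and the others follow by counting sample points.

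| Range | Size of entries | Nonzero entries per row | Nonzero entries per column |
|---|---|---|---|
| $j'\le j$ | $2^{-(j-j')(r+1/2)}$ | $1$ | $2^{j-j'}$ |
| $j<j'\le J_0$ | $2^{-(j'-j)/2}$ | $2^{j'-j}$ | $1$ |
| $j'>J_0$ | $2^{(j+j')/2-J_0}$ | $2^{J_0-j}$ | $1$ |

A matrix with entries bounded by $a$, at most $v$ nonzero entries per row and at most $w$ per column has $\ell_p$ operator norm at most $av^{1-1/p}w^{1/p}$. In the three ranges, $2^{(j-j')s}\|P_{jj'}\|_{p\to p}$ is therefore bounded by constant multiples of
$$2^{-(j-j')(r-\alpha)},\qquad 2^{-(j'-j)\alpha},\qquad 2^{-(j'-j)(\alpha-1/p)},$$
respectively. These are summable over $j'$, uniformly in $j$ and $n$, which proves (20). ∎
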